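# Finding Robust Nash Equilibria with a Bi-matrix Game of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust game, each player sees only a linear image of her opponent's mixed action and maximizes her worst compatible payoff. Perchet (2020) showed that the robust Nash equilibria are the projection of the equilibria of a bi-matrix game when information is *semi-standard*. His game has polynomial size when, in addition, the uncertainty has bounded dimension.

We remove both assumptions. The equilibrium set of every $A\times B$ robust game is a linear image of that of an explicit bi-matrix game with at most $3(A+B)+8$ actions in total. This size is optimal up to a constant factor. For every structure of information and almost all payoffs, the number of robust equilibria is finite and odd. Finally, we let each player also hesitate between $k$ payoff matrices. Equilibria can then be irrational, yet for fixed $k$ finding an exact one still reduces to solving one bi-matrix game. For unbounded $k$ the problem is FIXP-hard.

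**Keywords:** Robust games; Equilibrium computation; PPAD

## 1. Introduction.

A player often knows only part of what her opponent does. She may be unable to tell two actions apart, or she may observe a few averages instead of a whole distribution (Lehrer, 2012). Following Gilboa and Schmeidler (1989), a cautious player then evaluates each decision by its worst payoff among those consistent with her information. Mutual best responses of such players are called robust Nash equilibria.

Worst-case payoffs are concave rather than linear in a player's own action, so algorithms for bi-matrix games do not apply directly. Perchet (2020) restores linearity by listing finitely many candidate best responses and making them the pure actions of a new game. His main result (Theorem 7 and Corollary 8) is that this game yields exactly the robust equilibria if information is semi-standard, meaning that the distinct messages of pure actions are linearly independent. The list has polynomial length if the kernels of the message maps have bounded dimension. Without semi-standardness, the construction can return wrong equilibria (his Example 2).

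We do not list best responses. Instead, we let each player choose her *opponent's* pessimistic belief, and we let the opponent collect a fine if that belief contradicts her message.

### Main results and organization of the paper.

Section 2 presents the model and the fines. Section 3 deduces that the conclusion of Perchet's theorem holds for all robust games, with an auxiliary game of cubic size. The main result, Theorem 5 in Section 4, brings the size down to linear. Theorem 8 shows that no smaller order is possible.

Section 5 proves generic finiteness and oddness for every structure of information. Perchet obtains oddness under a non-degeneracy assumption, which he shows to be generic for $3\times3$ games. That assumption can fail on an open set of payoffs, so a different argument is needed.

Section 6 extends the reduction to payoff matrices that are only known to lie in a polytope with a fixed number of vertices. This covers Perchet's Example 4, where the uncertainty sets are not even piecewise linear. Longer proofs are in the Appendix.

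### Links with the existing literature.

Dualizing the inner minimum is standard in robust optimization and robust games (Aghassi and Bertsimas, 2006), and our fines are the exact penalties given by the error bound of Hoffman (1952). After dualizing, PPAD membership alone could also be derived for the model of Section 2 from general tools (Koller et al., 1996; Filos-Ratsikas et al., 2024). Membership does not provide a game of linear size with the same equilibrium set.

The closest direct reductions are those of Feige and Talgam-Cohen (2010), which preserves approximate equilibria, and of Adler and Verma (2013), which encodes the solutions and secondary rays of a complementarity problem as symmetric equilibria. Section 4 borrows the idle action of the latter and the multipliers of Koller et al. Our lower bound uses Mehta's (2014) simulation of circuits by linear programs, together with imitation games (McLennan and Tourky, 2010). Section 5 adapts the structure theorem of Kohlberg and Mertens (1986), which Pahl (2022) extended to fixed polytopes. Here the polytopes move with the opponent's action.

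The games of Section 6, without messages, are those of Aghassi and Bertsimas (2006); see also Gopalkrishnan and Varma (2014). For related risk-averse games, Gangwani and Sinha (2026) prove PPAD results for approximate equilibria, give two-player games with only irrational equilibria, and prove FIXP-completeness for three or more players. Lanzetti et al. (2025) prove PPAD membership under optimal-transport uncertainty. The methods of Etessami and Yannakakis (2010) and Filos-Ratsikas et al. (2024) that place exact problems in PPAD produce rational solutions, so they do not give Theorem 10.

## 2. Two-player robust games.

**Payoffs and messages.** The action sets $\mathcal A,\mathcal B$ have sizes $A,B$, and $\mathcal X,\mathcal Y$ are the sets of mixed actions. The payoff matrices are $U,V\in\mathbb R^{A\times B}$. Positive affine changes of payoffs are harmless, so we take entries in $[0,1]$ whenever convenient. Player 1 receives the message $My$ and player 2 receives $Nx$, where $M,N$ are arbitrary matrices. The compatible beliefs are
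$$F(y)=\{z\in\mathcal Y: Mz=My\},\qquad G(x)=\{w\in\mathcal X: Nw=Nx\},$$
and the worst-case payoffs are
$$g_1(x,y)=\min_{z\in F(y)}x^\top Uz,\qquad g_2(x,y)=\min_{w\in G(x)}w^\top Vy .$$

**Definition 1** *A pair $(x,y)$ is a robust Nash equilibrium if $x$ maximizes $g_1(\cdot,y)$ on $\mathcal X$ and $y$ maximizes $g_2(x,\cdot)$ on $\mathcal Y$. The set of these pairs is denoted by $\mathcal E$.*

This is Perchet's definition. We write $\Delta_m$ for the probability simplex of $\mathbb R^m$ and $|v|$ for the sum of the coordinates of a vector $v\ge0$. Statements about running time assume rational data. All other statements hold for real data.

**Fines.** Let $m=1+\dim M(\mathcal Y)\le B$ and $n=1+\dim N(\mathcal X)\le A$.

**Lemma 2** *Without changing $F$, one can replace $M$ in polynomial time by a matrix with $m$ rows such that, for all $y,z\in\mathcal Y$,*
$$\delta(y,z):=\max_j\,\big(M(y-z)\big)_j\ \ge\ \operatorname{dist}_{\ell_1}\big(z,F(y)\big).$$

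From now on $M$, and likewise $N$, has this form. We regard $\delta(y,z)$ as the fine for proposing the belief $z$. It vanishes on $F(y)$. For $x\in\mathcal X$, $p\in\Delta_m$ and $y,z\in\mathcal Y$, consider the conditions
$$x\in\arg\max_{\mathcal X}\langle\cdot,Uz\rangle,\tag{1}$$
$$p\in\arg\max_{\Delta_m}\langle\cdot,M(y-z)\rangle,\tag{2}$$
$$z\in\arg\max_{\mathcal Y}\langle\cdot,M^\top p-U^\top x\rangle.\tag{3}$$

**Lemma 3** *Fix $(x,y)$.*

*i) Conditions (2) and (3) imply that $z\in F(y)$ and $x^\top Uz=g_1(x,y)$.*

*ii) The pairs $(p,z)$ satisfying (1)–(3) form a convex set. It is non-empty if and only if $x$ maximizes $g_1(\cdot,y)$.*

## 3. A warm-up: a game of cubic size.

Player 2 has three conditions of the same kind, on $y$, on some $q\in\Delta_n$, and on a belief $w\in\mathcal X$. We hand each belief to the other player:
$$\xi=(x,p,w)\in\mathcal P:=\mathcal X\times\Delta_m\times\mathcal X,\qquad \eta=(y,q,z)\in\mathcal Q:=\mathcal Y\times\Delta_n\times\mathcal Y .$$
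Define matrices $C$ and $D$ by
$$C\eta=\big(Uz,\ M(y-z),\ N^\top q-Vy\big),\qquad D\xi=\big(V^\top w,\ N(x-w),\ M^\top p-U^\top x\big).$$
The six conditions say exactly that
$$\xi\in\arg\max_{\mathcal P}\langle\cdot,C\eta\rangle\quad\text{and}\quad\eta\in\arg\max_{\mathcal Q}\langle\cdot,D\xi\rangle .\tag{4}$$
Let $\mathcal S$ be the set of solutions of (4).

Consider the $A^2m\times B^2n$ bi-matrix game whose pure actions are the vertices of $\mathcal P$ and $\mathcal Q$, with payoffs $\langle\xi,C\eta\rangle$ and $\langle\eta,D\xi\rangle$. A mixed action *induces* the expectation of its first component.

**Proposition 4** *The map $(\xi,\eta)\mapsto(x,y)$ sends $\mathcal S$ onto $\mathcal E$, with convex fibers. The pairs induced by Nash equilibria of the above game are exactly the robust Nash equilibria.*

**Proof:** The first claim is Lemma 3 ii), applied to both players. Payoffs are bilinear, so two mixed actions form a Nash equilibrium if and only if their expectations satisfy (4). □

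## 4. Computation of robust Nash equilibria. The linear reduction.

### 4.1. The auxiliary game

We now replace each product of three simplices by a single simplex. The opponent will force each of the three blocks to have mass exactly one.

Adding a constant to all entries of $C$ or $D$, or scaling them by a positive number, leaves $\mathcal S$ unchanged. We may thus assume that their entries lie in $[0,1/6]$. Let $E\xi\in\mathbb R^3$ and $E'\eta\in\mathbb R^3$ be the vectors of block sums.

**Action sets.** Player 1 chooses $(\xi,\beta)\in\mathbb R_+^{2A+m}\times\mathbb R_+^3$ with $|\xi|+|\beta|\le22$. Player 2 chooses $(\eta,\alpha)\in\mathbb R_+^{2B+n}\times\mathbb R_+^3$ with $|\eta|+|\alpha|\le22$. Both sets are simplices, whose vertices are the origin and $22$ times the unit vectors.

**Payoffs.** The players receive
$$\widetilde u=\langle\xi,\ \mathbf 1+C\eta-E^\top\alpha\rangle+\langle\beta,\ E'\eta-\mathbf 1\rangle,$$
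$$\widetilde v=\langle\eta,\ \mathbf 1+D\xi-E'^\top\beta\rangle+\langle\alpha,\ E\xi-\mathbf 1\rangle .$$
These payoffs are affine in each player's choice. They therefore define the mixed extension of a bi-matrix game $\widetilde\Gamma$ played on the vertices. We identify $\mathcal A$ and $\mathcal B$ with the vertices corresponding to the coordinates of $x$ and $y$.

**Theorem 5** *For every robust game, $\widetilde\Gamma$ has $2A+m+4$ rows and $2B+n+4$ columns, hence at most $3(A+B)+8$ actions in total, and is computable in polynomial time. The linear map*
$$(\mathbf x,\mathbf y)\mapsto\big(22\,\mathbf x|_{\mathcal A},\ 22\,\mathbf y|_{\mathcal B}\big)$$
*sends the set of Nash equilibria of $\widetilde\Gamma$ onto $\mathcal E$. It induces a bijection between their connected components.*

No assumption is made on the messages, on their kernels, or on degeneracy.

**Corollary 6** *The set $\mathcal E$ is a finite union of products of polytopes. For rational data it contains a rational point of polynomial size, and finding one is PPAD-complete. The lexicographic Lemke–Howson algorithm on $\widetilde\Gamma$ always finds one, using $O((A+B)^2)$ arithmetic operations per pivot.*

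**Proof:** These properties hold for bi-matrix games (von Stengel, 2002; Chen et al., 2009) and pass through Theorem 5. For hardness, take $M$ and $N$ to be identity matrices. □

### 4.2. Optimality of the size

Messages can encode computations. A *circuit with $h$ gates* takes $r\in\mathcal X$, computes successively $t_i=\max\{0,\ell_i(r,t_1,\dots,t_{i-1})\}$ for $i\le h$, and returns $\varphi(r)=\Lambda(r,t)$. Here the $\ell_i$ and $\Lambda$ are linear. Constants are available because $|r|=1$.

**Lemma 7** *Given a circuit with $h$ gates computing $\varphi:\mathcal X\to\mathcal X$, one can build in polynomial time an $A\times(2A+2h+1)$ robust game with the following properties. Player 2 has no uncertainty. Her equilibrium actions are supported on the first $A$ columns and are exactly the fixed points of $\varphi$.*

**Theorem 8**

*i) For all $A,B\ge2$, there is an $A\times B$ robust game such that any bi-matrix game whose equilibrium set maps continuously onto $\mathcal E$ has at least $(A+B)/4-3$ actions in total.*

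*ii) Finding a robust Nash equilibrium is PPAD-complete even when $A=3$ and player 2 has no uncertainty.*

By contrast, bi-matrix games with three rows are solvable in polynomial time.

## 5. Generic finiteness and oddness.

The game $\widetilde\Gamma$ can be degenerate, since the multipliers $p,q$ need not be unique. We therefore count equilibria directly.

**Theorem 9** *Fix any $M,N,U,V$. For $\gamma\in\mathbb R^A\times\mathbb R^B\times\mathbb R^B\times\mathbb R^A$, consider the payoffs*
$$U_{ab}+\gamma_1(a)-\gamma_2(b),\qquad V_{ab}+\gamma_3(b)-\gamma_4(a).$$
*If $\gamma$ lies outside a finite union of affine hyperplanes, then $\mathcal E$ is finite and has odd cardinality. In particular, for every $M,N$, this conclusion holds for Lebesgue-almost all $(U,V)$.*

This cannot be obtained by showing that Perchet's Assumption 1 is generic. That assumption requires best-response areas to be polytopes. Appendix A.7 gives an open set of payoffs for which one of them is not convex.

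## 6. Several payoff scenarios.

Suppose now that player 1 only knows that her matrix lies in the convex hull of $U_1,\dots,U_k$, and player 2 that hers lies in the convex hull of $V_1,\dots,V_k$. Messages remain arbitrary. Definition 1 applies with
$$g_1(x,y)=\min_{\kappa\le k}\ \min_{z\in F(y)}x^\top U_\kappa z,\qquad g_2(x,y)=\min_{\kappa\le k}\ \min_{w\in G(x)}w^\top V_\kappa y .$$
Any function on $\mathcal X\times\mathcal Y$ that is affine in each argument is given by a matrix, and so can serve as a scenario.

**Example 1** Take $A=B=k=2$ and identity messages, with $g_1=-|x_1(1+y_1)-1|$ and $g_2=-|x_1-y_1|$. The best responses are $x_1=1/(1+y_1)$ and $y_1=x_1$. The only equilibrium is $x_1=y_1=(\sqrt5-1)/2$.

Thus $\mathcal E$ need not be a rational linear image of the equilibrium set of a rational bi-matrix game. The polynomial reduction nevertheless survives.

**Theorem 10** *Fix $k$. Given a robust game with $k$ scenarios and arbitrary messages, one can build a bi-matrix game in polynomial time. From any rational Nash equilibrium of it, one can compute an exact robust Nash equilibrium in polynomial time. Each coordinate is returned as a real algebraic number, given by an integer polynomial and an isolating interval.*

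The proof approximates and then rounds, a scheme used for rational solutions by Etessami and Yannakakis (2010). The new step is a rounding procedure for systems with many variables but few constraints coupling the two sides.

**Lemma 11** *Fix $d$. Consider a system of weak polynomial inequalities of degree at most two, with rational coefficients and encoding length at most $Z$, in a scalar $\varepsilon$ and vectors $\vartheta,\xi,\eta$. Assume that:*

- *the system includes the bounds $0\le\vartheta,\xi,\eta\le1$, and $\vartheta$ has at most $d$ coordinates;*
- *for fixed $(\vartheta,\varepsilon)$, every inequality is affine in $\xi$ and in $\eta$ separately;*
- *at most $d$ inequalities involve both $\xi$ and $\eta$.*

*There is a polynomial $P$, depending only on $d$, such that any rational solution with $\varepsilon=2^{-P(Z)}$ can be turned in polynomial time into a real algebraic solution with $\varepsilon=0$.*

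Without a bound on $k$, two robust players can simulate three ordinary ones.

**Theorem 12** *Given a three-player game, one can build in polynomial time a two-player game with polynomially many scenarios and identity messages, whose robust equilibria map linearly and bijectively onto the Nash equilibria of the given game. Hence the exact problem is FIXP-hard when $k$ is part of the input.*

## 7. Conclusion

Linear messages enlarge a two-player game by only a constant factor in the total number of actions, and they preserve generic oddness. A bounded number of payoff scenarios destroys rationality but preserves the polynomial reduction.

The construction of Section 3 also applies to more players, when the message of player $i$ is linear in the joint distribution of her opponents' actions and her beliefs may be correlated. Apply Lemma 3 with $y$ equal to the product of their mixed actions. Give $(x_i,p_i)$ to player $i$, and give the belief $z_i$ to the next player in cyclic order. This yields a finite game, with the same number of players, whose equilibria induce exactly the robust ones.

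## Appendix A. Deferred proofs

### A.1. Proof of Lemma 2

Keep $m-1$ rows of $M$ which, together with the all-ones row, span all the rows. Append the negative of their sum (a zero row if $m=1$). This does not change $F$. The coordinates of $M(y-z)$ now sum to zero, so $\|M(y-z)\|_\infty\le m\,\delta(y,z)$.

We use Hoffman's bound in the following form (Schrijver, 1986, Theorem 10.5). Let $Qz\le c$ and $Qz\le c'$ be feasible systems in $B$ variables. Let $R$ bound the absolute values of the entries of the inverses of all non-singular submatrices of $Q$. Then every solution of the first system is within sup-distance $BR\|c-c'\|_\infty$ of a solution of the second.

Applied to the systems defining $F(z)$ and $F(y)$, this gives
$$\operatorname{dist}_{\ell_1}(z,F(y))\le B^2Rm\,\delta(y,z).$$
It remains to multiply $M$ by $B^2Rm$. For rational data, clear denominators first. If $H\ge1$ bounds the resulting integers in absolute value, Cramer's rule allows $R=B!\,H^B$, which has polynomial length. □

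### A.2. Proof of Lemma 3

Fix $y$ and put $L(x,p;z)=x^\top Uz+p^\top M(y-z)$. Let $\bar z$ be an $\ell_1$-nearest point to $z$ in $F(y)$. Since $U^\top x\in[0,1]^B$ and the coordinates of $z-\bar z$ sum to zero, $x^\top Uz\ge x^\top U\bar z-\frac12\|z-\bar z\|_1$. Lemma 2 then gives
$$\max_pL(x,p;z)=x^\top Uz+\delta(y,z)\ \ge\ g_1(x,y)+\tfrac12\operatorname{dist}_{\ell_1}(z,F(y)).$$
As $\delta(y,\cdot)$ vanishes on $F(y)$, we obtain $\min_z\max_pL=g_1(x,y)$. The minimum is attained exactly at the minimizers of $x^\top Uz$ on $F(y)$. Conditions (2) and (3) say that $(p,z)$ is a saddle point of $L(x,\cdot\,;\cdot)$, so $z$ attains this minimum. This proves i).

The function $L$ is affine in the pair $(x,p)$ and affine in $z$. Conditions (1)–(3) say that $((x,p),z)$ is a saddle point of the zero-sum game in which $(x,p)$ maximizes $L$. By the minimax theorem, the saddle points form the product of the two non-empty convex sets of optimal strategies. The same theorem gives $\max_p\min_zL=g_1(x,y)$. Hence $(x,p)$ is optimal for some $p$ if and only if $x$ maximizes $g_1(\cdot,y)$. This proves ii). □

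### A.3. Proof of Theorem 5

The size and the running time follow from the construction and Lemma 2.

Each player's payoff is linear in her own coordinates. Call the coefficient of a coordinate its *rate*. Fix an equilibrium. Let $\lambda$ be the maximum of $0$ and all rates of player 1, and define $\mu$ likewise for player 2. Every positive coordinate of player 1 has rate $\lambda$, and $\lambda>0$ forces $|\xi|+|\beta|=22$. The same holds for player 2.

*Step 1: $\lambda=\mu=0$.* By symmetry assume $\lambda\ge\mu$. The rates of $\beta$ and $\alpha$ give $E'\eta\le(1+\lambda)\mathbf 1$ and $E\xi\le(1+\mu)\mathbf 1$. Therefore
$$|\xi|,\ |\eta|\le3(1+\lambda).\tag{5}$$
If $\beta_j>0$, then block $j$ of $\eta$ has mass $1+\lambda$, so it contains a positive coordinate $s$. Its rate is $1+(D\xi)_s-\beta_j=\mu\ge0$, whence $\beta_j\le1+|\xi|/6$. Summing over $j$,
$$|\xi|+|\beta|\le3+\tfrac32|\xi|.\tag{6}$$
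Suppose $\lambda>0$. The left side of (6) is then $22$, so $\xi\ne0$. The rate of a positive coordinate of $\xi$ gives
$$\lambda\le1+|\eta|/6\le1+(1+\lambda)/2,$$
that is, $\lambda\le3$. By (5), $|\xi|\le12$, and (6) yields $22\le21$. This is a contradiction.

*Step 2: $(\xi,\eta)\in\mathcal S$.* All rates are now non-positive. For each coordinate $r$ in block $i$ of $\xi$,
$$\alpha_i\ge1+(C\eta)_r\ge1,$$
and the first inequality is tight if $\xi_r>0$. Since $\alpha_i>0$, its rate is zero, so block $i$ of $\xi$ has mass one. Thus $\xi\in\mathcal P$, each block is supported on coordinates maximizing $C\eta$ within that block, and
$$\alpha_i=1+\max_{r\in\text{block }i}(C\eta)_r .\tag{7}$$
The same argument applies to $\eta$ and $\beta$. Hence $(\xi,\eta)\in\mathcal S$.

*Step 3: the converse.* Given $(\xi,\eta)\in\mathcal S$, define $\alpha$ by (7) and $\beta$ symmetrically. Their coordinates lie in $[1,3/2]$, so both choices are feasible. All rates are non-positive and vanish on positive coordinates, so this is an equilibrium.

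The equilibrium set of $\widetilde\Gamma$ is therefore the graph of a continuous function on $\mathcal S$. The weight of the vertex $a\in\mathcal A$ is $x_a/22$, and that of $b\in\mathcal B$ is $y_b/22$. By Proposition 4, the stated map is onto $\mathcal E$ and has connected fibers. A continuous surjection between compact metric spaces with connected fibers induces a bijection between connected components. □

### A.4. Proof of Lemma 7

Let $K\ge1$ bound the absolute values of the coefficients of the $\ell_i$ and of $\Lambda$. Write $t(r)$ for the vector of gate values, and put
$$\sigma(r)=\big(r,\ t(r),\ t(r)-\ell(r,t(r))\big)\ge0 .$$
The two coordinates attached to gate $i$ sum to $|\ell_i(r,t(r))|$, which is at most $K(1+K)^{i-1}$ by induction. So $\sigma(r)$ belongs to the simplex
$$\Sigma=\{(r,t,s)\in\mathbb R_+^{A+2h}:\ |r|+|t|+|s|\le(1+K)^h\}.$$

*The game.* The first $A$ columns are labeled by the points $\sigma(e_b)$, $b\in\mathcal A$. The other $A+2h+1$ columns are labeled by the vertices of $\Sigma$. A column labeled $(r,t,s)$ sends the message $(r,\ t-s-\ell(r,t))$ to player 1. Against it, row $a$ earns
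$$\langle c,t\rangle+\Lambda_a(r,t)-r_a,\qquad\text{where } c_j=2K(1+2K)^{h-j}.$$
Messages and these payoffs are linear in the label, so they depend on a mixed action only through the barycenter of its labels. Player 2 observes $x$. Against row $a$, she earns $1+\mathbb 1_{a=b}$ from column $b\le A$ and $0$ from the other columns.

*Worst beliefs.* Every best response $y$ of player 2 is supported on the first $A$ columns. Regard any such $y$ as a point of $\mathcal X$. Its message is $(y,0)$. The barycenters of the elements of $F(y)$ are thus exactly the points $(y,t,t-\ell(y,t))$ that lie in $\Sigma$. They include $\sigma(y)$.

For any of them, $t_i\ge\max\{0,\ell_i(y,t)\}$. With $e=t-t(y)$, this gives $e_i\ge-K\sum_{j<i}|e_j|$, and hence
$$e_i\ge|e_i|-2K\sum_{j<i}|e_j| .$$
Since $c_j-2K\sum_{i>j}c_i=2K$, we get $\langle c,e\rangle\ge2K\|e\|_1$. The term $\Lambda_a$ changes by at most $K\|e\|_1$. So $\sigma(y)$ is the unique worst barycenter for every row, and
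$$g_1(x,y)=\langle c,t(y)\rangle+\langle x,\varphi(y)-y\rangle .\tag{8}$$

*Equilibria.* At an equilibrium,
$$\operatorname{supp}y\subset\arg\max_a x_a\subset\operatorname{supp}x\subset\arg\max_a(\varphi(y)-y)_a .$$
The last maximum is non-negative because the coordinates sum to zero. So $\varphi(y)\ge y$ on the support of $y$, and trivially elsewhere. Both vectors have sum one, hence $\varphi(y)=y$. Conversely, by (8), a fixed point $y$ and the uniform $x$ form an equilibrium. □

### A.5. Proof of Theorem 8

i) By symmetry let $A\le B$. The claim is trivial if $B<7$, so assume $h=\lfloor(B-5)/2\rfloor\ge1$. The tent map $u\mapsto2u-2\max\{0,2u-1\}$ on $[0,1]\simeq\Delta_2$ uses one gate, and its $h$-th iterate has exactly $2^h$ fixed points. Lemma 7 gives a $2\times(2h+5)$ game in which $\mathcal E$ has at least $2^h$ components.

To reach size $A\times B$, duplicate a vertex column if needed, and add rows that pay player 1 less than every existing entry. Player 2 still observes $x$. The new actions are never played, and the equilibria do not change.

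The equilibrium set of a bi-matrix game with $T$ actions in total is a union of at most $2^T$ convex sets. Indeed, for each set of actions, the profiles in which these actions are best responses and all others have weight zero form a convex set. A continuous image thus has at most $2^T$ components. Hence $T\ge h\ge B/2-3\ge(A+B)/4-3$.

ii) Membership is Corollary 6. It is PPAD-hard to find a fixed point of a map $\psi:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, sums, multiplications by constants, $\max$ and $\min$ (Mehta, 2014; Deligkas et al., 2020). The identity $\max\{a,b\}=a+\max\{0,b-a\}$ converts such circuits to our form in polynomial time. Define
$$\iota(u)=\Big(\frac{u_1}2,\frac{u_2}2,1-\frac{u_1+u_2}2\Big),\qquad\varphi(r)=\iota\big(\psi(\min\{2r_1,1\},\min\{2r_2,1\})\big).$$
The fixed points of $\varphi:\Delta_3\to\Delta_3$ are the images under $\iota$ of those of $\psi$. Now apply Lemma 7. □

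### A.6. Proof of Theorem 9

Call $s=(x,z,y,w)$ a *solution for $\gamma$* if $(x,z)$ is a saddle point of player 1's perturbed payoff on $\mathcal X\times F(y)$, and $(y,w)$ is a saddle point of player 2's on $\mathcal Y\times G(x)$. By the minimax theorem, the solutions project onto $\mathcal E$ with convex fibers. If there are finitely many solutions, these fibers are singletons. It therefore suffices to count solutions.

Put
$$\mathcal C(s)=\mathcal X\times F(y)\times\mathcal Y\times G(x),\qquad H(s)=(Uz,\,-U^\top x,\,V^\top w,\,-Vy).$$
Constant vectors do not affect maximization over a subset of a simplex. So $s$ is a solution if and only if it maximizes $\langle\cdot,H(s)+\gamma\rangle$ on $\mathcal C(s)$. Writing $\Pi$ for Euclidean projection, this is equivalent to
$$s=\Pi_{\mathcal C(s)}\big(s+H(s)+\gamma\big).$$

For every $\zeta\in\mathbb R^{2A+2B}$, exactly one point $s=\rho(\zeta)$ satisfies $s=\Pi_{\mathcal C(s)}(\zeta)$. It is obtained in two stages:
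$$x=\Pi_{\mathcal X}\zeta_1,\quad y=\Pi_{\mathcal Y}\zeta_3,\qquad\text{then}\qquad z=\Pi_{F(y)}\zeta_2,\quad w=\Pi_{G(x)}\zeta_4 .$$
Define $f(\zeta)=\zeta-\rho(\zeta)-H(\rho(\zeta))$. Then $\rho$ is a bijection from $f^{-1}(\gamma)$ to the set of solutions for $\gamma$, with inverse $s\mapsto s+H(s)+\gamma$.

The optimality conditions of the four projections are linear in $\zeta$, $s$ and the multipliers, apart from complementary slackness. Split into the finitely many slackness patterns and project out the multipliers. This shows that the graph of $\rho$ is a finite union of polyhedra. The graph is closed and $\rho$ is bounded, so $\rho$ is continuous. A function with a convex graph is affine, so finitely many polyhedra cover $\mathbb R^{2A+2B}$, on each of which $f$ is affine.

Exclude the images under $f$ of the boundaries of these polyhedra, and the images of the polyhedra on which $f$ is not injective. The excluded set lies in finitely many hyperplanes. For any other $\gamma$, each preimage is interior to a polyhedron on which $f$ is an invertible affine map. Thus $f^{-1}(\gamma)$ is finite and each of its points has local degree $\pm1$.

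Since $f-\mathrm{id}$ is bounded, the straight homotopy from $f$ to the identity avoids $\gamma$ on a large sphere. The local degrees therefore sum to $1$, and their number is odd.

Finally, for each $j$, the payoffs with exactly $j$ equilibria form a semi-algebraic set. So the set of payoffs violating the conclusion is measurable. From every $(U,V)$, almost every $\gamma$ leads outside this set. By Fubini's theorem and translation invariance, it has measure zero. □

### A.7. Non-convex best-response areas

Apply Lemma 7 to the second iterate of the tent map. By (8), the first row is a best response at $y_1=1/4$ and $y_1=3/4$, but not at $y_1=1/2$. Its best-response area is therefore not convex. In particular, Lemma 13 of Perchet (2020) does not hold for this game; we use that lemma nowhere.

This persists under small changes of the payoffs. A row is a robust best response exactly when it is an ordinary best response to one of its own worst beliefs. At each of the three points, all worst beliefs have barycenter $\sigma(y)$ and rank the two rows strictly. The set of worst beliefs is upper semicontinuous in $U$, so these rankings are preserved.

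### A.8. Proof of Lemma 11

We use the following facts (Basu et al., 2006, Chapters 10, 11 and 14). When the total number of variables is fixed, quantifier elimination over the reals takes time polynomial in the length of the formula and the degrees of its polynomials. Real roots of univariate integer polynomials can be isolated, and signs at these roots evaluated, in polynomial time.

*Step 1: reduction to a bounded number of variables.* Start from the given solution and freeze $\vartheta,\varepsilon,\eta$. The feasible $\xi$ form a non-empty polytope. Replace $\xi$ by one of its vertices, using linear programming. At this vertex, $\dim\xi$ constraints with linearly independent gradients in $\xi$ are tight. Discard those that involve $\eta$; there are at most $d$. Complete the remaining equations to an invertible square system by at most $d$ equations $\xi_r=s_r$, where the $s_r$ are new parameters.

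Now freeze the new $\xi$ and do the same for $\eta$. The equations retained for $\xi$ do not involve $\eta$, so they still hold.

Let $\omega$ consist of $\vartheta$ and the new parameters. It has at most $3d$ coordinates. Let $J(\omega,\varepsilon)$ be the product of the determinants of the two systems. Where $J\ne0$, Cramer's rule expresses their solutions as rational functions $\xi(\omega,\varepsilon)$ and $\eta(\omega,\varepsilon)$, which can be computed by interpolation. Their degrees and encoding lengths are bounded by a polynomial in $Z$ alone, because the given solution only determined which equations were selected.

Let $W_\varepsilon$ be the set of $\omega$ such that $J(\omega,\varepsilon)\neq0$ and $(\vartheta,\xi(\omega,\varepsilon),\eta(\omega,\varepsilon),\varepsilon)$ solves the whole system. It lies in a unit cube. It is non-empty for $\varepsilon_0=2^{-P(Z)}$.

*Step 2: $W_\varepsilon\neq\emptyset$ for $0<\varepsilon\le\varepsilon_0$.* Clear denominators by multiplying by $J^2$, and eliminate $\omega$. The set $\{\varepsilon:W_\varepsilon\ne\emptyset\}$ is then described by the signs of non-zero univariate integer polynomials. Their coefficients have at most $P_0(Z)$ bits, for a polynomial $P_0$ depending only on $d$. Take $P=P_0+2$. By Cauchy's bound, none of these polynomials has a root in $(0,\varepsilon_0]$. Their signs are constant on this interval, which proves the claim.

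*Step 3: passing to the limit.* For $c>0$, the set $W_\varepsilon\cap\{J^2\ge c\}$ is compact. So $J^2$ attains its maximum over $W_\varepsilon$ on a non-empty compact set. Let $\omega(\varepsilon)$ be the lexicographically least point of that set.

Each coordinate of the corresponding solution $(\vartheta,\xi,\eta)$ is a bounded semi-algebraic function of $\varepsilon\in(0,\varepsilon_0]$. It therefore has a limit as $\varepsilon\downarrow0$, even if $J$ tends to zero. The inequalities are weak, so these limits solve the system with $\varepsilon=0$.

The statement that a given coordinate tends to $v$ is a first-order formula in $v$, with $O(d)$ variables and polynomial length and degrees. Exactly one real number satisfies it. Quantifier elimination and root isolation compute this number in polynomial time. We do this for each coordinate. □

### A.9. Proof of Theorem 10

Rescale so that all scenarios have entries in $[0,1]$. Consider a game with $4k+4$ agents, who respectively choose $x$, $y$, weights $\theta,\tau\in\Delta_k$, and $p_\kappa,z_\kappa,q_\kappa,w_\kappa$ for $\kappa\le k$. Each agent earns the inner product of her choice with the vector shown below.

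| Agent | Vector | Agent | Vector |
|---|---|---|---|
| $x$ | $\sum_\kappa\theta_\kappa U_\kappa z_\kappa$ | $y$ | $\sum_\kappa\tau_\kappa V_\kappa^\top w_\kappa$ |
| $p_\kappa$ | $M(y-z_\kappa)$ | $q_\kappa$ | $N(x-w_\kappa)$ |
| $z_\kappa$ | $M^\top p_\kappa-U_\kappa^\top x$ | $w_\kappa$ | $N^\top q_\kappa-V_\kappa y$ |
| $\theta$ | $-(x^\top U_\kappa z_\kappa)_\kappa$ | $\tau$ | $-(w_\kappa^\top V_\kappa y)_\kappa$ |

These payoffs are multi-affine. They define a normal-form game, of polynomial size because $k$ is fixed.

Take a Nash equilibrium of this game. By Lemma 3 i), $z_\kappa$ minimizes $x^\top U_\kappa z$ on $F(y)$. Moreover, $\theta$ is supported on the worst scenarios. Hence, for every $x'\in\mathcal X$,
$$g_1(x,y)=\sum_\kappa\theta_\kappa\,x^\top U_\kappa z_\kappa\ \ge\ \sum_\kappa\theta_\kappa\,x'^\top U_\kappa z_\kappa\ \ge\ g_1(x',y).$$
The same holds for player 2, so $(x,y)\in\mathcal E$.

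A profile is *$\varepsilon$-well-supported* if every action in use is within $\varepsilon$ of a best response. Feige and Talgam-Cohen (2010, Theorem 1.4) construct, in time polynomial in the size of a normal-form game and in $\log(1/\varepsilon)$, a bi-matrix game whose equilibria yield such a profile by renormalization. Apply this to the game above, with $\varepsilon$ chosen below.

Fix the supports of the resulting profile. Form the system stating that every choice lies in its simplex and vanishes outside its fixed support, and that every action in that support earns at least as much as any other action minus $\varepsilon$. Its length has a polynomial bound $Z$ independent of the supports. Put
$$\vartheta=(\theta,\tau),\qquad\xi=\big(x,(p_\kappa,w_\kappa)_\kappa\big),\qquad\eta=\big(y,(q_\kappa,z_\kappa)_\kappa\big).$$
By the table, all inequalities have degree at most two and are affine in $\xi$ and in $\eta$ separately. Only the payoff comparisons of $\theta$ and $\tau$ involve both, and there are at most $2k^2$ of them.

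Lemma 11 therefore applies with $d=2k^2$, provided we chose $\varepsilon=2^{-P(Z)}$. It returns a solution with $\varepsilon=0$. This is an exact equilibrium of the agents' game, and its pair $(x,y)$ is a robust Nash equilibrium. □

### A.10. Proof of Theorem 12

Let the three players have action sets $S_i$ and payoffs $\pi_i$ in $[0,1]$, with indices modulo 3. Extend $\pi_i$ bilinearly to $\mathbb R^{S_i}\times\mathbb R^{S_{i+1}\times S_{i+2}}$.

The two robust players have the same action set: the disjoint union of the three sets $S_i$, the three products $S_{i+1}\times S_{i+2}$, and one idle action. Write the corresponding blocks of $x$ as $a_i/6$ and $T_i/12$, and those of $y$ as $a_i'/6$ and $T_i'/12$. Define
$$\nu(x,y)=\max_i\ \max\Big\{\big||a_i|-1\big|,\ \|T_i-a_{i+1}\otimes a'_{i+2}\|_\infty\Big\},$$
$$g_1=\sum_i\pi_i(a_i,T_i')-13\,\nu,\qquad g_2=-\|x-y\|_\infty .$$
Both payoffs are minima of polynomially many functions that are affine in $x$ and in $y$, so they come from scenarios.

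Fix $y$. Any probability vectors $a_1,a_2,a_3$ extend to a unique $x$ with $\nu=0$. Indeed, their blocks use mass $1/2$, the product blocks use mass $\sum_i|a_i'|/12\le1/2$, and the idle action takes the rest.

If $\nu(x,y)>0$, replace each $a_i$ by a probability vector at $\ell_1$-distance at most $\nu$, and extend as above. The sum in $g_1$ falls by at most $\nu\sum_i|T_i'|\le12\nu$, while the penalty $13\nu$ disappears. So the best responses of player 1 are exactly the points with $\nu=0$ at which each $a_i$ maximizes $\pi_i(\cdot,T_i')$ over probability vectors.

The only best response of player 2 is $y=x$. The robust equilibria are therefore exactly the pairs $x=y$ in which $T_i=a_{i+1}\otimes a_{i+2}$ and $(a_1,a_2,a_3)$ is a Nash equilibrium of the given game. Finding an exact equilibrium of a three-player game is FIXP-complete (Etessami and Yannakakis, 2010), which gives the hardness claim. □
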